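\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newcommand{\Tr}{\mathrm{Tr}}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HR}{\mathcal{H}_R}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ar}{\overline{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Perfect Training of QNNs from Random Entangled Samples:\\ Absence of Traps and Slowdown at the No-Free-Lunch Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Quantum Neural Network (QNN) can learn an arbitrary unitary of dimension $d$ from $t$ samples of average Schmidt rank $\Ar$ only if $\Ar t\ge d$.
The Quantum No-Free-Lunch (QNFL) theorem quantifies this under the assumption that training reaches zero loss.
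However, the loss is not convex, and it can have spurious local minima even if the QNN is fully expressive and the samples determine the target.
We prove that this does not happen for uniformly random samples.
For $d\to\infty$ and any positive limit of $\Ar t/d$, we show that with probability tending to one
(i)~every second-order critical point of the fidelity loss on the unitary group has zero loss.
This includes the exact threshold $\Ar t=d$, so no extra sample is needed to make the landscape free of traps.
Consequently, (ii)~randomly initialized gradient flow attains the QNFL bound exactly.
Furthermore, (iii)~its exponential convergence rate is of order $(1-\sqrt{\Ar t/d})^2$ away from the threshold and of order $d^{-2}$ at the threshold, regardless of the degree of entanglement.
This gives an explanation for a slowdown that was observed numerically and left open by Mandl, Barzen, Leymann, and Vietz.
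The Schmidt ranks may vary if each sample is weighted by its rank.
\end{abstract}

\section{Introduction}
A basic task for a Quantum Neural Network (QNN) is to reproduce an unknown unitary from pairs of input and output states~\cite{Beer}.
The Quantum No-Free-Lunch (QNFL) theorem bounds the \emph{risk}, the average error on all inputs, in terms of the number of pairs~\cite{Poland} and their entanglement with a reference system~\cite{Sharma}.
Mandl et al.~\cite{Mandl} showed that the relevant quantity is the product $\Ar t$ of the average Schmidt rank and the number of samples.
They also identified two requirements under which $\Ar t=d$ suffices for zero risk: the samples should be orthogonal partitioning resistant (OPR) and linearly independent in the input space.

These results assume \emph{perfect training}, i.e., that an optimizer finds a hypothesis of zero loss.
Since the loss is not convex, this is a substantial assumption.
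Expressivity does not justify it, because objectives with several terms can have traps on the full unitary group~\cite{Ge}.
The two requirements above do not justify it either (Appendix~\ref{app:trap}).
Nevertheless, the simulations with random samples in~\cite{Mandl} follow the QNFL bound closely.
The exceptions occur at $\Ar t=d$, where the final loss is unusually high.
It was left open whether this is caused by the threshold or by the entanglement.
In particular, it was not known whether a QNN can be trained from the minimal number of random samples at all.

\paragraph{Contributions:}
We (i)~prove that the loss for uniformly random samples has no traps with high probability, whether $\Ar t$ is below, at, or above $d$.
The central step classifies the critical points in the limit of large dimension.
We (ii)~deduce that the QNFL bound is exactly the expected risk reached by gradient flow.
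Finally, we (iii)~determine the convergence rate up to constant factors.
It falls by a factor of order $d^2$ at $\Ar t=d$, no matter how this product is split into Schmidt rank and number of samples.

Section~\ref{sec:back} fixes the setting and the research questions.
Section~\ref{sec:main} proves the absence of traps, and Section~\ref{sec:speed} derives the risk and the speed of training.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conc} concludes.

\section{Background, Notation, and Problem Statement}\label{sec:back}
This section recalls training with entangled samples and the facts about gradient flow that are used later.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Re\,Y$, $\Im\,Y$ for the Hermitian parts of $Y=\Re\,Y+i\,\Im\,Y$.

\subsection{Training with Entangled Samples}
The target unitary $U$ acts on a space $\HX$ of dimension $d$.
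The training samples are pairs $(\ket{\psi_j},(U\otimes I)\ket{\psi_j})$, $1\le j\le t$, where $\ket{\psi_j}\in\HX\otimes\HR$ has Schmidt rank $r_j$ and reduced state $\rho_j$ on $\HX$.
For a $d\times d$ matrix $Y$, let
\begin{equation}
n=\sum_j r_j=\Ar t,\qquad w_j=\frac{r_j}{n},\qquad z_j(Y)=\Tr[\rho_jY],\qquad F(Y)=\sum_jw_j|z_j(Y)|^2 .
\end{equation}
A hypothesis unitary $V$ is described by $W=U^\dagger V$.
Its fidelity on sample $j$ is $|z_j(W)|^2$, and its loss and risk are
\begin{equation}\label{eq:loss}
L(W)=1-F(W),\qquad R(W)=1-\frac{d+|\Tr\,W|^2}{d(d+1)} .
\end{equation}
For equal Schmidt ranks, $w_j=1/t$ and $L$ is the usual loss of~\cite{Sharma,Mandl}.
For unequal ranks, the weights change the landscape but not the hypotheses of zero loss.
As a function of $W$, the loss does not depend on $U$, so all statements below hold for all targets simultaneously.
The QNFL theorem~\cite{Sharma,Mandl} states that, on average over the targets,
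\begin{equation}\label{eq:qnfl}
\mathbb{E}[R]\ge 1-\frac{n^2+d+1}{d(d+1)} .
\end{equation}
The samples are OPR if the inputs cannot be split into two nonempty, mutually orthogonal groups.

Given ranks $1\le r_j\le d$, \emph{random samples} are obtained by drawing the $\ket{\psi_j}$ independently and uniformly from the unit spheres of $\HX\otimes\mathrm{span}\{\ket1,\dots,\ket{r_j}\}$.
We write
\[
\ket{\psi_j}=r_j^{-1/2}\sum_{k=1}^{r_j}X_j\ket{k}\otimes\ket{k},\qquad \rho_j=X_jX_j^\dagger/r_j .
\]
The \emph{data matrix} $X=(X_1|\cdots|X_t)$ has size $d\times n$, columns $x_1,\dots,x_n$, and Gram matrix $G=X^\dagger X$.
It arises by normalizing the blocks of a matrix $X^0$ with independent centered complex Gaussian entries of variance $1/d$.
Almost surely, random samples are OPR and $X$ has rank $\min(n,d)$.

\subsection{Loss Landscapes and Gradient Flow}
We consider a fully expressive QNN, so $W$ ranges over the unitary group $\mathcal{U}(d)$ with the Frobenius metric.

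\begin{definition}[Stable Points and Traps]
A unitary $W$ is \emph{stable} if the gradient of $L$ vanishes at $W$ and its Hessian is positive semidefinite.
A \emph{trap} is a stable point with $L(W)>0$.
\end{definition}

Every spurious local minimum is a trap.
For a parameterized circuit, a local minimum at which the circuit's Jacobian is surjective (up to global phase) gives a stable point.
Training is modeled by the gradient flow
\begin{equation}\label{eq:flow}
W'(s)=-d\cdot\mathrm{grad}\,L(W(s)),
\end{equation}
where the factor $d$ makes the largest curvature at the optimum of order one.
We use two standard facts about the gradient flow of an analytic function on a compact analytic Riemannian manifold.
\begin{itemize}
\item[(G1)] Every trajectory converges to a critical point~\cite{Loj}. The initial points whose limit has a negative Hessian eigenvalue form a null set; see~\cite{Geshkovski} and~\cite[Section~1.2]{McRae}.
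\item[(G2)] At a nondegenerate minimum with smallest Hessian eigenvalue $\lambda$, almost every trajectory in its basin approaches it at distance $e^{-(\lambda+o(1))s}$. The faster trajectories lie on the strong stable manifold~\cite[Chapter~13]{CL}.
\end{itemize}

\subsection{Problem Statement}
A sample only fixes the action of the hypothesis up to a phase.
Thus, an optimizer has to fit the individual samples and also bring their $t$ phases into agreement, which resembles the synchronization of coupled oscillators.
When $n$ is comparable to $d$, the loss is not uniformly close to its expectation, so the landscape of the risk does not settle whether this succeeds.
The first research question is therefore: \emph{``RQ1: For how many random samples is perfect training guaranteed?''}
It is answered in Section~\ref{sec:main}.
The second concerns the observation in~\cite[Section~5.1]{Mandl}: \emph{``RQ2: Why does training slow down at $\Ar t=d$?''}
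It is answered in Section~\ref{sec:speed}.

\section{Proving Perfect Training for Random Samples}\label{sec:main}
Throughout, $C\ge1$ is an arbitrary fixed constant and $K=2+\sqrt C$.

\begin{theorem}[Absence of Traps]\label{thm:main}
There is a sequence $\varepsilon_d\to0$, depending only on $C$, with the following property.
For every $t$ and all Schmidt ranks $r_1,\dots,r_t$ with $1/C\le\Ar t/d\le C$, the loss for random samples has no trap with probability at least $1-\varepsilon_d$.
\end{theorem}

The proof is divided into five subsections.
Section~\ref{sub:stable} derives the conditions for stability.
Section~\ref{sub:regular} isolates the required properties of random samples, after which the argument is deterministic.
Section~\ref{sub:limit} finds an equation for the limiting distribution of the overlaps $z_j(W)$ at a stable point.
Section~\ref{sub:class} classifies its solutions and shows that the loss tends to zero.
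A small fraction of the samples could still be fitted incorrectly, which Section~\ref{sub:single} excludes.

\subsection{Stable Points}\label{sub:stable}
For a given $W$, abbreviate $z_j=z_j(W)$.
Let $Z$ be the diagonal $n\times n$ matrix whose $j$-th block is $z_jI_{r_j}$, and let
\[
A=XZX^\dagger=\sum_jz_jX_jX_j^\dagger .
\]

\begin{lemma}\label{le:stable}
If $W$ is stable, then $A=W\Lambda$ with $\Lambda=(A^\dagger A)^{1/2}$, and every matrix $B$ satisfies
\begin{equation}\label{eq:second}
n\left[F(WB)+F(WB^\dagger)\right]\le\Tr\left[\Lambda(BB^\dagger+B^\dagger B)\right].
\end{equation}
In particular,
\begin{equation}\label{eq:square}
1+F(W^2)\le 2F(W).
\end{equation}
\end{lemma}
\begin{proof}
Put $\Lambda=A^\dagger W$ and let $H$ be Hermitian.
The derivative of $nF(We^{i\theta H})$ at $\theta=0$ is $2\,\Re(i\,\Tr[\Lambda H])$.
It vanishes for all $H$, so $\Lambda$ is Hermitian and $A=W\Lambda$.
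The second derivative is $2nF(WH)-2\Tr[\Lambda H^2]$, which is nonpositive by stability.
Hence $\Lambda\succeq0$ and $\Lambda=(A^\dagger A)^{1/2}$.
Adding the inequalities for $H=\Re\,B$ and $H=\Im\,B$ gives~\eqref{eq:second}.
For~\eqref{eq:square}, take $B=W$ and use $\Tr\,\Lambda=nF(W)$.
\end{proof}

The next lemma adapts the half-circle argument for coupled oscillators~\cite{Ling}.

\begin{lemma}\label{le:half}
If the samples are OPR, $W$ is stable, and $\Re\,z_j>0$ for all $j$, then $L(W)=0$.
\end{lemma}
\begin{proof}
Let $\theta\in(-\pi/2,\pi/2)$ be the largest argument of the $z_j$, and let $J$ be the set of indices attaining it.
Fix an orthonormal eigenbasis of $W$.
A basis vector $e$ with eigenvalue $\omega_e$ satisfies
\[
\omega_e\ip{e}{\Lambda e}=\ip{e}{Ae}=\sum_lz_l\|X_l^\dagger e\|^2 .
\]
If $X^\dagger e\ne0$, this implies $\arg\omega_e\in(-\pi/2,\theta]$, with equality only if $X_l^\dagger e=0$ for all $l\notin J$.
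For $j\in J$, the average $z_j=\sum_e\ip{e}{\rho_je}\,\omega_e$ has argument $\theta$.
Hence $\omega_e=e^{i\theta}$ whenever $X_j^\dagger e\ne0$.
It follows that $|z_j|=1$ and that $X_l^\dagger X_j=\sum_eX_l^\dagger ee^\dagger X_j=0$ for $l\notin J$.
Since the samples are OPR, $J$ contains all indices.
\end{proof}

\subsection{Regular Training Samples}\label{sub:regular}
We consider sequences with $d\to\infty$ and $n/d\to\alpha\in[1/C,C]$ and suppress the sequence index.
Let $\nu$ be the Marchenko--Pastur law that is the limiting eigenvalue distribution of $X^0X^{0\dagger}$.
It has mean $\alpha$.
Let $T_j=\sum_{l\ne j}X_lX_l^\dagger$.

\begin{definition}[Regular Samples]\label{def:regular}
A deterministic sequence of training sets is \emph{regular} if the following properties hold along each of its subsequences.
\begin{itemize}
\item[(R1)] For large $d$, the samples are OPR, $\|X\|\le K$, and each row of $G$ has at least $3n/4$ entries of squared modulus at least $1/(10d)$.
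\item[(R2)] For every noncommutative polynomial $P$, uniformly over all diagonal $Z$ with $\|Z\|\le1$,
\[
\tfrac1n\Tr\,P(G,Z,Z^\dagger)-\mathbb{E}\,\tfrac1n\Tr\,P(X^{0\dagger}X^0,Z,Z^\dagger)\to0 .
\]
\item[(R3)] For every polynomial $f$ and every sequence of indices $j$ with $r_j/d\to0$,
\[
\textstyle\big\|X_j^\dagger f(T_j)X_j-\big(\int f\,d\nu\big)I\big\|\to0 .
\]
\item[(R4)] For such $f$ and $j$, and every bounded sequence of diagonal matrices $E$ that vanish on block $j$ and satisfy $\|E\|_F^2/n\to0$, we have $\|EX^\dagger f(T_j)X_j\|_F^2/r_j\to0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:regular}
Every sequence of random training sets with $d\to\infty$ and $1/C\le n/d\le C$ has a subsequence that is almost surely regular.
Property (R1) holds with probability tending to one.
\emph{(The proof is given in Appendix~\ref{app:regular}.)}
\end{lemma}

Property (R2) allows us to treat $Z$ as independent of the data, although the overlaps at a stable point depend on all samples.
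It holds because $Z$ has only $O(d)$ parameters, whereas traces concentrate at speed $d^2$.
Property (R1) relates the loss to the average input $\bar\rho=XX^\dagger/n$.
For Hermitian $H$, define
\[
Q(H)=\sum_jw_j\left(\Tr[\rho_jH^2]-\Tr[\rho_jH]^2\right),\qquad \bar Q(H)=\Tr[\bar\rho H^2]-\Tr[\bar\rho H]^2 .
\]

\begin{lemma}\label{le:gap}
Assume (R1) and $d/n\le C$, and let $c_0=1/(1+160K^2C)$.
Then $c_0\bar Q\le Q\le\bar Q$, and every unitary $W$ satisfies $L(W)\ge c_0(1-|\Tr[\bar\rho W]|^2)$.
\end{lemma}
\begin{proof}
Let $h$ be the diagonal matrix with blocks $z_j(H)I_{r_j}$, and let $v$ be the variance of its diagonal entries $h_1,\dots,h_n$.
Then $\bar Q(H)=Q(H)+v$.
The matrix $M=HX-Xh$ satisfies $\|M\|_F^2=nQ(H)$ and $X^\dagger M-M^\dagger X=hG-Gh$.
Therefore,
\[
\sum_{i,l}|G_{il}|^2(h_i-h_l)^2\le4K^2nQ(H).
\]
Write $i\sim l$ if $|G_{il}|^2\ge1/(10d)$.
Any two indices $i,i'$ have at least $n/2$ common neighbors $l$.
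Average the inequality $(h_i-h_{i'})^2\le2(h_i-h_l)^2+2(h_{i'}-h_l)^2$ over them and sum over $i,i'$ to obtain
\[
2n^2v\le8\sum_i\sum_{l\sim i}(h_i-h_l)^2\le320K^2dn\,Q(H).
\]
This proves the first claim.
The second follows from $L(W)=Q(\Re\,W)+Q(\Im\,W)$ and the same identity for $\bar Q$.
\end{proof}

\subsection{Limit Equation for the Overlaps}\label{sub:limit}
Fix a regular sequence and a stable point $W$ for each of its members.
After passing to a subsequence, the measures $\sum_jw_j\delta_{z_j}$ converge to a probability measure $\mu$ on the closed unit disk.
For $y>0$, consider the resolvent
\[
\mathbf{R}=\begin{pmatrix}-iy&A\\A^\dagger&-iy\end{pmatrix}^{-1}
=\begin{pmatrix}iy(AA^\dagger+y^2)^{-1}&A(A^\dagger A+y^2)^{-1}\\A^\dagger(AA^\dagger+y^2)^{-1}&iy(A^\dagger A+y^2)^{-1}\end{pmatrix}
\]
and its $2\times2$ compressions $\mathbf{m}_i=(I_2\otimes x_i)^\dagger\,\mathbf{R}\,(I_2\otimes x_i)$.

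\begin{lemma}\label{le:resolvent}
The normalized traces $\frac1d\Tr$ of the four blocks of $\mathbf R$ converge to a matrix $\mathbf{g}=\left(\begin{smallmatrix}ia&b\\\bar b&ia\end{smallmatrix}\right)$ with $a=a(y)>0$ and $b=b(y)\in\mathbb{C}$. Let
\[
N=a^2+|b|^2,\qquad D(z)=1+2\,\Re(\bar bz)+N|z|^2=|1+\bar bz|^2+a^2|z|^2>0 .
\]
For every continuous function $\varphi$ on the disk,
\begin{equation}\label{eq:local}
\frac1n\sum_i\varphi(Z_{ii})\,\mathbf{m}_i\to\int\frac{\varphi(z)}{D(z)}\begin{pmatrix}ia&b+Nz\\\bar b+N\bar z&ia\end{pmatrix}d\mu(z).
\end{equation}
Furthermore,
\begin{equation}\label{eq:self}
\frac ya\,b=\alpha\int\frac{z}{D(z)}\,d\mu(z),\qquad\int\frac{1+N|z|^2}{D(z)}\,d\mu(z)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Approximate $\varphi$ and $x\mapsto(x+y^2)^{-1}$ uniformly by polynomials.
The block traces and the left-hand side of~\eqref{eq:local} then become traces of polynomials in $G,Z,Z^\dagger$.
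By (R2), we may compute their limits with $X$ replaced by $X^0$, keeping the deterministic matrices $Z$.
These limits exist in probability, since a complex Wishart matrix is asymptotically free from any bounded deterministic sequence with a limiting $*$-distribution~\cite{Voiculescu,NS}.
Also, $a\ge y/(K^4+y^2)>0$.

We now use the leave-one-out method~\cite{BS}.
Let $\mathbf{z}_i=\left(\begin{smallmatrix}0&Z_{ii}\\\bar Z_{ii}&0\end{smallmatrix}\right)$, so that $\mathbf{R}^{-1}=\sum_i\mathbf{z}_i\otimes x_ix_i^\dagger-iy$.
Define $\mathbf{g}_i$ like $\mathbf{m}_i$, but with the $i$-th summand omitted from $\mathbf{R}^{-1}$.
The resolvent identity gives $\mathbf{m}_i(I+\mathbf{z}_i\mathbf{g}_i)=\mathbf{g}_i$.
The modified resolvent is independent of $x_i$.
Thus the entries of $\mathbf{g}_i$ have conditional variance at most $1/(dy^2)$, and their conditional means are its normalized block traces.
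These differ from those of $\mathbf{R}$ by $O(1/(dy))$, because the modification has rank at most two.
Hence $\mathbf{g}_i\to\mathbf{g}$ in $L^2$, uniformly in $i$.
Since $\det(I+\mathbf{z}_i\mathbf{g})=D(Z_{ii})$ is bounded away from zero and $\|\mathbf{m}_i\|\le\|x_i\|^2/y$, we obtain $\mathbf{m}_i-\mathbf{g}(I+\mathbf{z}_i\mathbf{g})^{-1}\to0$ in $L^1$.
Evaluating the inverse gives~\eqref{eq:local}.

Taking block traces in $\mathbf{R}^{-1}\mathbf{R}=I$ shows that $\frac1d\sum_i\mathbf{z}_i\mathbf{m}_i\to I+iy\mathbf{g}$.
The upper right entry is the first equation in~\eqref{eq:self}.
It implies that the second integral in~\eqref{eq:self} equals $1-2y|b|^2/(\alpha a)$.
\end{proof}

The functions $a$ and $b$ are continuous, and $|b|$ and $N$ are $O(y^{-2})$ as $y\to\infty$.
By~\eqref{eq:self} and $2|b||z|\le1+N|z|^2$, it follows that
\begin{equation}\label{eq:integrable}
\int\!\!\int_0^\infty\frac{|b||z|+N|z|^2}{D(z)}\,dy\,d\mu(z)<\infty .
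\end{equation}
The matrix $A$ can be singular, and it is badly conditioned at $n=d$.
The next lemma shows that its small singular values do not matter.
For $d\times n$ matrices, we use the inner product $\ip{B}{B'}_n=\frac1n\Tr[B^\dagger B']$ and its norm $\|\cdot\|_n$. Define
\[
B_+=WXZ^\dagger,\qquad B_-=W^\dagger XZ,\qquad G_+=ZGZ^\dagger,\qquad G_-=Z^\dagger GZ .
\]

\begin{lemma}\label{le:first}
For every $\delta>0$ there is a real polynomial $q$ such that, for both signs,
\begin{equation}\label{eq:approx}
\limsup\|B_\pm-Xq(G_\pm G)G_\pm\|_n\le\delta .
\end{equation}
Moreover, $\mu$-almost every $z\ne0$ satisfies
\begin{equation}\label{eq:first}
z=\frac2\pi\int_0^\infty\frac{b+Nz}{D(z)}\,dy .
\end{equation}
\end{lemma}
\begin{proof}
For $\epsilon>0$, Lemma~\ref{le:stable} gives
\[
W_\epsilon:=\frac2\pi\int_\epsilon^\infty A(A^\dagger A+y^2)^{-1}dy=W\cdot\frac2\pi\arctan(\Lambda/\epsilon).
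\]
For $\lambda\ge0$, we have $(1-\frac2\pi\arctan(\lambda/\epsilon))^2\le\epsilon^2/(\lambda^2+\epsilon^2)$.
The lower right entry of~\eqref{eq:local} at $y=\epsilon$, together with~\eqref{eq:self} and $|z|\le1$, therefore yields
\begin{equation}\label{eq:cut}
\limsup\|(W-W_\epsilon)XZ^\dagger\|_n^2\le\epsilon a\int\frac{|z|^2}{D(z)}\,d\mu\le\frac{\epsilon a}{1+N}\le\epsilon .
\end{equation}
The upper left entry gives the same bound for $(W-W_\epsilon)^\dagger XZ$.
We can approximate $W_\epsilon$ in operator norm by $Aq(A^\dagger A)$ for a real polynomial $q$ that does not depend on $d$.
Now~\eqref{eq:approx} follows from the identities
\[
Aq(A^\dagger A)XZ^\dagger=Xq(G_+G)G_+,\qquad q(A^\dagger A)A^\dagger XZ=Xq(G_-G)G_- .
\]

Next, $\Tr[X_j^\dagger WX_j]=r_jz_j$ implies $\frac1n\Tr[X^\dagger WXZ^\dagger\varphi(Z)]\to\int\varphi|z|^2d\mu$ for continuous $\varphi$.
By~\eqref{eq:cut}, replacing $W$ by $W_\epsilon$ changes this limit by $O(\sqrt\epsilon)$.
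The upper right entry of~\eqref{eq:local} and dominated convergence in $y$ give
\[
\int\varphi|z|^2d\mu=\int\varphi\,\bar z\;\frac2\pi\int_\epsilon^\infty\frac{b+Nz}{D(z)}\,dy\,d\mu+O(\sqrt\epsilon).
\]
Let $\epsilon\to0$, using~\eqref{eq:integrable}. Since $\varphi$ is arbitrary, \eqref{eq:first} follows.
\end{proof}

\subsection{Classification of the Limits}\label{sub:class}
Equations~\eqref{eq:self} and~\eqref{eq:first} couple the unknown measure $\mu$ to the unknown functions $a$ and $b$.
Nevertheless, they only admit two kinds of solutions.
The reason is that $D(z)$ is an affine function of the pair $(z,|z|^2)$.

\begin{lemma}[Line or Circle]\label{le:class}
At least one of the following holds.
\begin{itemize}
\item[(a)] The measure $\mu$ is supported on a real line through the origin.
\item[(b)] The measure $\mu$ is supported on $\{0\}\cup\{|z|=m\}$ for some $m>0$, and $\int z\,d\mu=0$.
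\end{itemize}
\end{lemma}
\begin{proof}
Write $z\cdot z'=\Re(\bar zz')$.
Call $z\ne0$ \emph{admissible} if the inner integral in~\eqref{eq:integrable} is finite and~\eqref{eq:first} holds.
Almost every nonzero point is admissible.
For these points, define
\begin{equation}\label{eq:c}
c(z)=1-\frac2\pi\int_0^\infty\frac{N}{D(z)}\,dy,\qquad\text{so that}\qquad c(z)\,z=\frac2\pi\int_0^\infty\frac{b}{D(z)}\,dy .
\end{equation}
Let $z$ and $z'$ be admissible.
From $D(z')-D(z)=2b\cdot(z'-z)+N(|z'|^2-|z|^2)$ and~\eqref{eq:c}, we get
\[
\frac2\pi\int_0^\infty\frac{D(z')-D(z)}{D(z)}\,dy=|z'|^2-|z|^2-c(z)|z-z'|^2 .
\]
Adding the same equation with $z$ and $z'$ exchanged gives
\begin{equation}\label{eq:pair}
\big(c(z)+c(z')\big)|z-z'|^2=-\frac2\pi\int_0^\infty\frac{(D(z)-D(z'))^2}{D(z)D(z')}\,dy\le0 .
\end{equation}
On the other hand, \eqref{eq:c}, \eqref{eq:self}, and Fubini's theorem show for every $e\in\mathbb{C}$ that
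\begin{equation}\label{eq:positive}
\alpha\int_{z\ne0}c(z)(e\cdot z)^2\,d\mu=\frac2\pi\int_0^\infty\frac ya\,(e\cdot b)^2\,dy\ge0 .
\end{equation}

Suppose that $c(z_*)>0$ for some admissible $z_*$.
By~\eqref{eq:pair}, $c$ is negative at every other admissible point.
Choosing $e=iz_*$ in~\eqref{eq:positive} forces $e\cdot z=0$ almost everywhere, which is (a).

Otherwise, $c\le0$ at all admissible points.
Then~\eqref{eq:positive} gives $b\equiv0$, and~\eqref{eq:c} gives $c\equiv0$.
By~\eqref{eq:pair}, the function $D(z)=1+N|z|^2$ is the same for all admissible $z$, so they have a common modulus.
Finally, \eqref{eq:self} gives $\int z\,d\mu=0$, which is (b).
\end{proof}

In case (b), the samples are fitted with phases that cancel on average.
To show that such a configuration is unstable, we need a positivity property of free variables.

\begin{lemma}\label{le:reflection}
In a tracial $C^*$-probability space with trace $\tau$, let $u$ be a unitary with $\tau(u)=0$ that is $*$-free from a unital $*$-subalgebra $\mathcal{B}$.
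Let $\Phi(u)$ be a linear combination of words
\[
\beta_0\,u\,\beta_1\,u^*\beta_2\cdots u\,\beta_{2k-1}\,u^*\beta_{2k},\qquad \beta_i\in\mathcal{B},
\]
and let $\Phi(u^*)$ be the same expression with $u$ and $u^*$ exchanged.
Then $\tau(\Phi(u^*)^*\Phi(u))\ge|\tau(\beta^*\Phi(u))|^2$ for every $\beta\in\mathcal B$ with $\tau(\beta^*\beta)=1$.
\emph{(The proof is given in Appendix~\ref{app:reflection}.)}
\end{lemma}

\begin{lemma}\label{le:macro}
The loss of the stable points satisfies $L(W)\to0$.
\end{lemma}
\begin{proof}
We have $\ip{X}{B_+}_n=\|B_\pm\|_n^2=F(W)$ and $\ip{B_-}{B_+}_n=\sum_jw_j\bar z_j^{\,2}z_j(W^2)$. We claim that
\begin{equation}\label{eq:claim}
\liminf\Re\,\ip{B_-}{B_+}_n\ge\int|z|^4d\mu .
\end{equation}

In case (a) of Lemma~\ref{le:class}, there is a phase $\omega$ with $\|Z^\dagger-\omega Z\|_F^2/n\to0$.
Hence $\|G_+-G_-\|_F^2/n\to0$, and~\eqref{eq:approx} implies $\|B_+-B_-\|_n\to0$.
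The left-hand side of~\eqref{eq:claim} is therefore $\int|z|^2d\mu\ge\int|z|^4d\mu$.

In case (b), we may assume $p=\mu(\{|z|=m\})>0$.
Replace $B_\pm$ by their approximations $B_\pm^q$ from~\eqref{eq:approx}.
By (R2) and asymptotic freeness, the limits of $\ip{B_-^q}{B_+^q}_n$ and $\ip{X}{B_+^q}_n$ can be computed using $X^0$ and any deterministic diagonal contractions with limiting distribution $\mu$.
Choose them with entries of modulus $0$ or $m$.
The columns of $X^0$ that belong to zero entries do not contribute to either inner product and can be deleted.
The remaining Gram matrix is again a Wishart matrix.
Together with the remaining diagonal matrix, it converges in $*$-distribution to a free pair $(g,mu)$, where $g\succeq0$, $\tau(g)=1$, and $u$ is a unitary with $\tau(u)=0$.
With $\Phi(u)=g^{1/2}\,q(m^2ugu^*g)\,m^2ugu^*$, this gives
\[
\ip{B_-^q}{B_+^q}_n\to p\,\tau(\Phi(u^*)^*\Phi(u)),\qquad\ip{X}{B_+^q}_n\to p\,\tau(g^{1/2}\Phi(u)).
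\]
Apply Lemma~\ref{le:reflection} with $\beta=g^{1/2}$ and let $\delta\to0$.
Since $\ip{X}{B_+}_n\to pm^2$, the left-hand side of~\eqref{eq:claim} is at least $(pm^2)^2/p=\int|z|^4d\mu$.

Expanding $\sum_jw_j|z_j(W^2)-z_j^2|^2\ge0$ and using~\eqref{eq:claim} gives $\liminf F(W^2)\ge\int|z|^4d\mu$.
Thus~\eqref{eq:square} implies $\int(1-|z|^2)^2d\mu\le0$, i.e., $F(W)\to1$.
\end{proof}

\subsection{Excluding Individual Misfitted Samples}\label{sub:single}
A global phase changes neither the loss nor stability, so we may now assume $\Tr[\bar\rho W]\ge0$.
Lemmas~\ref{le:gap} and~\ref{le:macro} then give
\begin{equation}\label{eq:aligned}
\sum_lw_l|z_l-1|^2\le2-2\,\Tr[\bar\rho W]\to0 .
\end{equation}
It remains to pass from this average to every single sample.

\begin{lemma}\label{le:micro}
For large $d$, all samples satisfy $\Re\,z_j>0$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence there are indices $j$ with $\Re\,z_j\le0$ and $z_j\to z$.
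By~\eqref{eq:aligned}, $r_j/d\to0$.
We construct a limit that describes this one sample and show that it cannot be stable.

\emph{The limit.}
Equip the $d\times r_j$ matrices with the inner product $r_j^{-1}\Tr[\xi^\dagger\xi']$.
Take the ultraproduct of these Hilbert spaces, in which inner products of bounded sequences are limits along a fixed free ultrafilter.
By left multiplication, the bounded sequences $A$, $W$, $\Lambda$, and $T_j$ define operators $A$, $W$, $\Lambda$, and $T$ on it.
The operator $W$ is unitary, $A=W\Lambda$, $\Lambda=(A^\dagger A)^{1/2}$, and $T\succeq0$.
The sequence $X_j$ defines a unit vector $\psi$ with $\ip{\psi}{W\psi}=z$ and, by (R3), $\ip{\psi}{T\psi}=\alpha>0$.

Let $\K$ be the closure of the vectors $f(T)\psi$ for polynomials $f$.
Before the limit, $A=T_j+z_jX_jX_j^\dagger+XEX^\dagger$, where $E$ equals $Z-I$ outside block $j$ and zero on it.
By~\eqref{eq:aligned} and (R4), the last term and its adjoint vanish on $\K$.
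By (R3), $X_jX_j^\dagger$ acts on $\K$ as the projector $P_\psi$ onto $\psi$. Therefore,
\begin{equation}\label{eq:rankone}
A=T+zP_\psi\quad\text{and}\quad A^\dagger=T+\bar zP_\psi\quad\text{on }\K .
\end{equation}
In particular, $\K$ is invariant under $A$, $A^\dagger$, and $\Lambda$.

Represent $\xi=f(T)\psi$ by $\Xi=f(T_j)X_j$.
By (R3), $\Xi^\dagger\Xi$ and $\Xi^\dagger X_j$ are asymptotically the scalars $\|\xi\|^2$ and $\ip{\xi}{\psi}$.
Apply~\eqref{eq:second} with $B=\Xi\Xi^\dagger$ and with $B=W^\dagger\Xi\Xi^\dagger$.
On the left, keep only sample $j$, and in the second case only the term $F(WB)$.
Dividing by $r_j$ yields
\begin{align}
|\ip{\psi}{W\xi}|^2|\ip{\psi}{\xi}|^2&\le\|\xi\|^2\ip{\xi}{\Lambda\xi},\label{eq:T1}\\
|\ip{\psi}{\xi}|^4&\le\|\xi\|^2\ip{\xi}{(\Lambda+W\Lambda W^\dagger)\xi}.\label{eq:T2}
\end{align}
By continuity, both inequalities hold for all $\xi\in\K$.

\emph{The operators $A$ and $A^\dagger$ are injective on $\K$.}
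Let $\xi\in\K$ be in the kernel of one of them.
If $z$ is not real, the imaginary part of~\eqref{eq:rankone} gives $\ip{\psi}{\xi}=0$.
If $z$ is real, then $A\xi=A^\dagger\xi=0$, and~\eqref{eq:T2} gives the same conclusion.
Hence $T\xi=0$, so $\xi$ is orthogonal to every $f(T)\psi$ and $\xi=0$.
It follows that $\Lambda\K$ and $A\K$ are dense in $\K$, so $W\K=\K$.
From now on, all operators are restricted to $\K$.

\emph{The number $z$ is real.}
First, $\Im(\omega A)\succeq0$ implies $\Im(\omega W)\succeq0$ for every phase $\omega$.
Indeed, suppose that the spectral projector $P$ for $\Im(\omega W)\le-\delta$ is nonzero for some $\delta>0$.
Then $\ell=\|P\Lambda P\|>0$, and there are unit vectors $v$ in the range of $P$ with $P\Lambda v-\ell v\to0$.
Since $P$ commutes with $W$, we get $\ip{v}{\omega Av}=\ell\ip{v}{\omega Wv}+o(1)$, whose imaginary part is eventually negative.

Now suppose that $\theta=\arg z\in(0,\pi)$; the case $\Im\,z<0$ is symmetric.
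By~\eqref{eq:rankone}, $\Im\,A\succeq0$ and $\Im(-e^{-i\theta}A)=\sin(\theta)\,T\succeq0$.
So the spectrum of $W$ lies on the arc from $1$ to $e^{i\theta}$.
As $\ip{\psi}{W\psi}$ has argument $\theta$, this forces $W\psi=e^{i\theta}\psi$.
But then $\ip{\psi}{\Lambda\psi}=\ip{W\psi}{A\psi}=e^{-i\theta}\alpha+|z|$ is not real, which is impossible.

\emph{The case $z\le0$.}
Now $A$ is self-adjoint and injective, so $W=\mathrm{sign}(A)$.
If $A\succeq0$, then $W=I$ and $z=1$, contrary to the assumption.
Since $A$ is a rank-one perturbation of $T\succeq0$, its negative spectral subspace is therefore spanned by one unit vector $\xi$, and $W=I-2P_\xi$.
With $p=|\ip{\psi}{\xi}|^2$, we have $z=1-2p$ and $p\ge1/2$.
Inequality~\eqref{eq:T1} reads
\[
p^2\le\ip{\xi}{\Lambda\xi}=(2p-1)p-\ip{\xi}{T\xi},\qquad\text{i.e.,}\qquad p(1-p)+\ip{\xi}{T\xi}\le0 .
\]
Hence $p=1$ and $\ip{\psi}{T\psi}=0$, which contradicts $\alpha>0$.
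\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the probability of a trap is at least $\varepsilon>0$ along some sequence of admissible ranks with $d\to\infty$.
By Lemma~\ref{le:regular}, we may assume that this sequence is almost surely regular.
With probability at least $\varepsilon$, infinitely many of its members have a trap.
Hence there is a deterministic regular sequence in which every member has a trap.
Along a subsequence, and after a change of global phase, Lemma~\ref{le:micro} applies to these traps.
By Lemma~\ref{le:half}, their loss is zero for large $d$, which is a contradiction.
\end{proof}

\section{Effect of the Number of Samples on Risk and Training Speed}\label{sec:speed}
Theorem~\ref{thm:main} shows that traps are not responsible for the behavior at $\Ar t=d$.
This section determines where training ends and how fast it gets there.
Let $\sigma$ be the smallest nonzero singular value of $X$.

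\begin{theorem}[Outcome and Speed of Training]\label{thm:flow}
In the setting of Theorem~\ref{thm:main}, there are constants $c_1,c_2>0$, depending only on $C$, such that the following holds with probability tending to one over the samples.
\begin{itemize}
\item[(i)] For almost every initial hypothesis, the flow~\eqref{eq:flow} converges to a hypothesis of zero loss.
\item[(ii)] If $n\ge d$, this hypothesis is the target up to a global phase. If $n<d$ and the initial hypothesis is Haar random, its expected risk equals the right-hand side of~\eqref{eq:qnfl}.
\item[(iii)] For almost every initial hypothesis, $L(W(s))=e^{-(\Gamma+o(1))s}$ as $s\to\infty$, where $c_1\sigma^2\le\Gamma\le c_2\sigma^2$.
\end{itemize}
If $n/d\to\alpha\ne1$, then $\sigma^2\to(1-\sqrt\alpha)^2$ in probability.
If $n=d$, then $d^2\sigma^2$ converges in distribution to an exponential variable of mean one.
\end{theorem}

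We prove this on the event that there are no traps, (R1) holds, and $X$ has full rank.

\subsection{Risk after Training}
Every critical point with positive loss has a negative Hessian eigenvalue, so (G1) proves~(i).
By Lemma~\ref{le:gap}, the zero set of $L$ is the group $\mathcal{G}$ of unitaries that act as a scalar on the range of $X$.
For $n\ge d$, it consists of the global phases.
For $n<d$, its elements are $e^{i\theta}I_n\oplus Y$ with $Y\in\mathcal{U}(d-n)$.
Right multiplication by $\mathcal{G}$ preserves the loss, the metric, and the Haar measure.
Hence it commutes with the flow, and the limit point is Haar distributed on $\mathcal{G}$.
Thus $\mathbb{E}|\Tr\,W|^2=n^2+1$, and~\eqref{eq:loss} proves~(ii).

\subsection{Slowdown at the Threshold}
The flow descends to the quotient $\mathcal{U}(d)/\mathcal{G}$, on which $L$ has a single zero.
We have $L(e^{iH})=Q(H)+O(\|H\|^3)$.
By Lemma~\ref{le:gap}, $Q$ and $\bar Q$ have the same kernel, namely the Hermitian generators of $\mathcal{G}$.
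So the minimum on the quotient is nondegenerate, and (G2) gives $\Gamma=4d\gamma$, where $\gamma$ is the smallest positive eigenvalue of $Q$.
The corresponding eigenvalue $\bar\gamma$ of $\bar Q$ satisfies $c_0\bar\gamma\le\gamma\le\bar\gamma$.

Let $p_k$ be the eigenvalues of $\bar\rho$. The smallest positive one is $p=\sigma^2/n$.
The form $\Tr[\bar\rho H^2]$ has eigenvalues $(p_k+p_l)/2$.
The form $\bar Q$ arises from it by subtracting a rank-one form, which enlarges the kernel by one dimension.
Interlacing therefore gives $\bar\gamma\ge p/2$.
Conversely, the projector onto an eigenvector for $p$ has $\bar Q\le p$, and its squared distance from the kernel is $1-1/\min(n,d)\ge1/2$.
Hence $\bar\gamma\le2p$.
This proves~(iii) with $c_1=2c_0/C$ and $c_2=8C$.

Normalizing the blocks of $X^0$ changes its singular values by factors $1+o(1)$, as shown in Appendix~\ref{app:regular}.
For $X^0$, the squared smallest nonzero singular value tends to $(1-\sqrt\alpha)^2$ by the Bai--Yin theorem~\cite{BS}.
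For $n=d$, it is exponentially distributed with mean $d^{-2}$~\cite{Edelman}.
This completes the proof of Theorem~\ref{thm:flow}.\qed

\medskip
Lemma~\ref{le:gap} and $1/d\le\|\bar\rho\|\le K^2/n$ also show that the largest eigenvalue of $d\cdot Q$ is of order one.
Thus, at the threshold, the optimum has a condition number of order $d^2$, which a larger learning rate cannot compensate.
The answer to RQ2 is that $d$ random vectors only barely span $\HX$.
The degree of entanglement enters only through $\Ar t$, and changing $t$ by a fixed percentage in either direction restores a rate that does not decay with $d$.

\section{Related Work}\label{sec:related}
The setting is that of Sharma et al.~\cite{Sharma} and Mandl et al.~\cite{Mandl}, who assume perfect training.
A later paper~\cite{Mandl2} bounds the improvement of the loss within a small ball for a single entangled sample.
Haug and Kim~\cite{Haug} relate the required numbers of samples and parameters to the rank of a Fisher information metric.
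In contrast, our result covers all second-order critical points for many samples.

For an objective with one state and one observable, the absence of traps on the unitary group is a classical result of quantum control~\cite{Rabitz}, and gate fidelities are understood as well~\cite{Dominy}.
Ge et al.~\cite{Ge} show that objectives with several terms can have traps, and they conjecture that perfectly distinguishable states and observables exclude them.
The samples in Theorem~\ref{thm:main} are pairwise non-orthogonal.
Russkikh et al.~\cite{Russkikh} exclude traps by convexity when the hypothesis ranges over all quantum channels, whereas our hypothesis remains a unitary.
Traps caused by the parameterization of a circuit are a separate issue, studied in~\cite{You,Larocca,Wiedmann}.

In classical optimization, landscapes without spurious minima are known for phase retrieval with sufficient oversampling~\cite{Sun} and for various synchronization problems~\cite{Ling,McRae}.
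Theorem~\ref{thm:main} needs no oversampling.
The half-circle argument and the test directions behind~\eqref{eq:square} are matrix versions of tools from the synchronization literature.
Asymptotic freeness, the block resolvent, and the leave-one-out method are standard in random matrix theory~\cite{Voiculescu,NS,BS}.
That the lower edge of the Marchenko--Pastur law slows down training at an interpolation threshold is known for linear models~\cite{Advani}.
The new ingredients are the classification in Lemma~\ref{le:class} and the two instability arguments in Lemmas~\ref{le:macro} and~\ref{le:micro}.

\section{Conclusion}\label{sec:conc}
For random samples and a fully expressive QNN, perfect training does not have to be assumed.
With high probability the landscape has no traps at any fixed ratio $\Ar t/d$, and gradient flow recovers the target as soon as the samples determine it.
The QNFL bound is therefore the actual learning curve.
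Using exactly the minimal amount of data has a price in speed, which is a factor of order $d^2$ for every degree of entanglement.

Several questions remain open.
The proof gives no explicit bound on $\varepsilon_d$, and $\Gamma$ describes the final phase of training, not the time spent near saddle points.
The argument does not cover equal weights for unequal Schmidt ranks or other distributions of the Schmidt coefficients, both of which occur in the simulations of~\cite{Mandl}.
Finally, the loss is assumed to be evaluated exactly, so the effect of measurement noise on the landscape is left for future work.

\appendix
\section{Proof for Lemma~\ref{le:regular}}\label{app:regular}
Pass to a subsequence with $n/d\to\alpha$.
We use standard concentration inequalities~\cite{Vershynin}.
In particular, a function of $X^0$ that is $\ell$-Lipschitz in the Frobenius norm deviates from its mean by more than $\delta$ with probability at most $4e^{-cd\delta^2/\ell^2}$.

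With probability tending to one, $\|X^0\|\le K-1/2$ and all columns of $X^0$ have squared norm $1+O(\sqrt{\log d/d})$.
Hence the normalization factors of the blocks tend to one uniformly, and $\|X-X^0\|\to0$.
Such a perturbation changes the expressions in (R2)--(R4) by $o(1)$, so it suffices to verify these properties for $X^0$.
It also suffices to treat monomials.
We omit the superscript $0$ and write $C_f$ for constants that depend on $C$ and the monomial.

\paragraph{(R1):}
Given $x_i$, the variables $d|\ip{x_i}{x_l}|^2/\|x_i\|^2$ for $l\ne i$ are independent and exponential with mean one.
Each exceeds $1/8$ with probability $e^{-1/8}>0.88$.
Hoeffding's inequality and a union bound over $i$ give the claim, with room for the normalization factors.

\paragraph{(R2):}
On the convex set $\{\|X\|\le K\}$, the normalized trace of a fixed word is $O(d^{-1/2})$-Lipschitz in $X$ for the Frobenius norm and $O(1)$-Lipschitz in $Z$ for the operator norm.
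Compose it with the nearest-point projection onto this set.
This changes its expectation by $o(1)$ uniformly in $Z$, since $\|X\|$ has bounded moments and exceeds $K$ with vanishing probability.
For fixed $Z$, a deviation by $\delta$ now has probability at most $4e^{-c\delta^2d^2}$.
The diagonal contractions have a $\delta$-net with at most $(3/\delta)^{2n}$ elements.
Since $n\le Cd$, a union bound shows that the supremum in (R2) tends to zero in probability.

\paragraph{(R3):}
The block $X_j$ is independent of $T_j$.
Bernstein's inequality for Gaussian quadratic forms, a $1/4$-net of the unit sphere of $\mathbb{C}^{r_j}$, and a union bound over $j\le Cd$ give
\[
\big\|X_j^\dagger f(T_j)X_j-\tfrac1d\Tr[f(T_j)]\,I\big\|\le C_f\sqrt{(r_j+\log d)/d}\quad\text{for all }j
\]
with probability tending to one.
Moreover, $\frac1d|\Tr f(T_j)-\Tr f(XX^\dagger)|\le C_fr_j/d$, and $\frac1d\Tr f(XX^\dagger)\to\int f\,d\nu$ in probability by the Marchenko--Pastur theorem~\cite{BS}.

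\paragraph{(R4):}
Let $x$ be a column of $X_j$, and let $M$ be the matrix $X^\dagger f(T_j)$ with the rows of block $j$ set to zero.
Then $M$ is independent of $x$, and we may assume $\|M\|\le C_f$.
Given $M$, the $\ell^4$ norm $\|Mx\|_4$ has mean $O(d^{-1/4})$ and is $C_f$-Lipschitz in $x$.
Thus $\|Mx\|_4=O(d^{-1/4})$ except with probability $4e^{-c\sqrt d}$, which allows a union bound over all columns.
On this event, the Cauchy--Schwarz inequality gives
\[
\|EMx\|^2\le\|E\|\,\|E\|_F\,\|Mx\|_4^2=O\big(\|E\|\,\|E\|_F/\sqrt d\big)
\]
for every diagonal $E$.
Averaging over the columns of $X_j$ proves (R4).

\medskip
Only countably many events and limits in probability are involved.
By a diagonal argument and the Borel--Cantelli lemma, along a subsequence the events eventually hold and the limits are attained, almost surely.\qed

\section{Proof for Lemma~\ref{le:reflection}}\label{app:reflection}
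Split each inner letter $\beta_1,\dots,\beta_{2k-1}$ of a word into a scalar and an element of trace zero.
For the scalar part, the two adjacent unitaries cancel and leave a shorter word of the same form.
This happens in the same way for $\Phi(u)$ and $\Phi(u^*)$.
By induction, $\Phi=\sum_k\Phi_k$, where $\Phi_k$ is a combination of words with $2k$ unitaries and inner letters of trace zero.

Since $\tau(u)=0$, freeness implies that two such words of different lengths are orthogonal.
For equal lengths, their inner product is the product of the inner products of corresponding letters~\cite[Lecture~5]{NS}.
To see that this includes the outer letters, split them into scalar and trace-zero parts as well.
Exchanging $u$ and $u^*$ in one of the two words replaces $2k$ factors equal to one by $k$ factors $\tau(u^2)$ and $k$ factors $\overline{\tau(u^2)}$. Therefore,
\[
\tau(\Phi(u^*)^*\Phi(u))=\sum_k|\tau(u^2)|^{2k}\,\tau(\Phi_k(u)^*\Phi_k(u))\ge\tau(\Phi_0^*\Phi_0).
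\]
Finally, $\tau(\beta^*\Phi(u))=\tau(\beta^*\Phi_0)$, and the Cauchy--Schwarz inequality completes the proof.\qed

\section{Example of a Trap for Linearly Independent OPR Samples}\label{app:trap}
This example shows that Theorem~\ref{thm:main} cannot follow from the linear structure of the samples alone.
It imitates the twisted states of a ring of oscillators~\cite{Wiley}.
Let $t\ge632$, $r\ge1$, and $\HX=\mathbb{C}^t\otimes\mathbb{C}^r$, so that $d=rt$.
With $\ket{\Omega}$ maximally entangled between $\mathbb{C}^r$ and $\HR$, define
\[
\ket{\psi_j}=\tfrac1{\sqrt5}\big(2\ket j+\ket{j+1}\big)\otimes\ket\Omega,\qquad j\in\mathbb{Z}_t .
\]
These inputs are OPR because $\braket{\psi_j|\psi_{j+1}}=2/5$.
Their Schmidt vectors form a basis of $\HX$, because twice the identity plus the cyclic shift is invertible.

Let $\ell_j=1-|z_j|^2$.
The vectors $(W\otimes I-z_j)\ket{\psi_j}$ and $(W^\dagger\otimes I-\bar z_j)\ket{\psi_j}$ both have norm $\sqrt{\ell_j}$.
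Evaluating $\braket{\psi_j|W\otimes I|\psi_{j+1}}$ in two ways gives
\[
\tfrac25|z_j-z_{j+1}|\le\sqrt{\ell_j}+\sqrt{\ell_{j+1}} .
\]
On the compact set where $tL=\sum_j\ell_j\le1/100$, we thus have $|z_j|\ge0.99$ and $|z_j-z_{j+1}|\le1/2$.
The closed polygon through $z_1,\dots,z_t$ avoids the origin, so its winding number is locally constant on this set.
The unitary $W=\sum_je^{2\pi ij/t}\ket j\!\bra j\otimes I$ has winding number one and
\[
tL(W)=\tfrac{16}{25}\,t\sin^2(\pi/t)<1/100 .
\]
Hence the minimum of $L$ over the part with winding number one is attained at an interior point, which is a local minimum on $\mathcal{U}(d)$.
Its loss is positive, because zero loss would make all $z_j$ equal.

\end{document}
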